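# Singleshot by degree counting: a short proof of the convergence rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the ergodic convergence rate of *Singleshot*, the *Tucker* decomposition algorithm of Traoré, Bérar and Rakotomamonjy. The principle is to express a whole cycle of block updates as a polynomial in the ordinary gradient step. One identity and a count of degrees show that the cycle obeys the same descent inequality as gradient descent, and the rate follows by summation. No Lipschitz constant is needed, and no decrease has to be proved for the individual updates. The theorem is obtained under weaker assumptions and with a constant at least $N+1$ times smaller. A short proof of the companion rate for *Singleshotinexact* is also given.

## 1 Introduction

The *Tucker* decomposition approximates an $N$-order tensor by a small core multiplied by one loading matrix per mode. For tensors too large to be held in memory, Traoré, Bérar and Rakotomamonjy [1] proposed *Singleshot*. It takes one gradient step on each factor in turn and accumulates each gradient over subtensors. Their main theorem states that, after $K$ cycles with steps of order $1/\sqrt K$, the mean squared norm of the gradient is at most an explicit constant divided by $\sqrt K$.

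The difficulty is that the theorem concerns the full gradient at the start of each cycle, whereas the algorithm uses partial gradients taken at $N+1$ different points. The goal of this paper is to handle this difference by algebra, without estimating it.

### 1.1 Related work and main limitations

The proof in [1] first establishes Lipschitz bounds for the block derivatives. It then goes through eight auxiliary statements (Properties 14.1 to 17.3 of its supplement), which treat the blocks separately and bring their gradients back to the start of the cycle by uniform continuity. This last stage has a gap (see Remark 1).

The simplest existing route that we know is that of Beck and Tetruashvili [2, Lemma 3.3], which has two stages. Block Lipschitz constants and the descent lemma give a sufficient decrease for each update. A Lipschitz bound on the full gradient then relates the gradients met inside the cycle to the gradient at an endpoint. The same two stages appear for non-convex objectives in [3, Lemmas 2 and 3], for a Riemannian *Tucker* method in [4, Lemma 4.10], and for adaptive steps in [5, Theorem 4.5]. These works use other step rules, but the argument adapts to *Singleshot*.

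Another set of works treats the cycle as a whole, and we borrow this point of view. Regarding a cycle as a gradient step plus an error goes back at least to Luo and Tseng [6]. Expansions of alternating updates in powers of the step are used in [7, 8] to compare them with a flow or with simultaneous updates. A remainder known only to be quadratic in the step gives the order $1/\sqrt K$, but not the constant of [1]. The observation made here is that, for a polynomial objective, inspection shows the remainder to be quadratic in the *product of the step and the gradient*. The final summation is the classical one for gradient descent [9].

### 1.2 Main contributions

- We prove the main theorem of [1] from a single identity, which replaces both stages of the standard argument. No result from the literature is invoked.
- We divide the bound by at least $N+1$, and we allow any steps in the prescribed interval, with no line search.
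- We give a short proof of the rate of *Singleshotinexact*, with fewer assumptions and a smaller constant.

## 2 Notations & Definitions

The mode-$m$ product of a tensor $\mathcal G$ with a matrix $\mathbf A$ is denoted by $\mathcal G\times_m\mathbf A$. The unknowns are gathered in one vector
$$x=(x_0,x_1,\dots,x_N)=(\mathcal G,\mathbf A^{(1)},\dots,\mathbf A^{(N)}),\qquad \mathcal G\in\mathbb R^{J_1\times\dots\times J_N},\quad \mathbf A^{(m)}\in\mathbb R^{I_m\times J_m}.$$
A subscript $p\in\{0,\dots,N\}$ refers to a block, and $\partial_p$ is the gradient with respect to that block. The $k$-th iterate is $x^k$. For a vector $w$ with the same blocks, we set $w_{<p}=(w_0,\dots,w_{p-1},0,\dots,0)$, so that $w_{<0}=0$.

The Euclidean (Frobenius) inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The norm used in [1] is $\|w\|_*=\sum_p\|w_p\|$. By the Cauchy–Schwarz inequality,
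$$\|w\|_*^2\le (N+1)\|w\|^2. \tag{1}$$

## 3 Piecewise tensor decomposition: the algorithms

### 3.1 *Tucker* decomposition and problem statement

For a tensor $\mathcal X\in\mathbb R^{I_1\times\dots\times I_N}$, the objective is the non-negative polynomial
$$f(x)=\tfrac12\|\mathcal X-\widehat{\mathcal X}(x)\|^2,\qquad \widehat{\mathcal X}(x)=\mathcal G\times_1\mathbf A^{(1)}\cdots\times_N\mathbf A^{(N)}.$$
Fix a mode $n$, and let $\mathcal X^n_j$ be the subtensor whose $n$-th index equals $j$. Grouping the entries by this index gives $f=\sum_{j=1}^{I_n}\ell_j$, where $\ell_j(x)=\frac12\|\mathcal X^n_j-\widehat{\mathcal X}(x)^n_j\|^2$.

### 3.2 *Singleshot*

A *cycle* with steps $\eta=(\eta_0,\dots,\eta_N)$ sends $x$ to $x^+=x+w$, where
$$w_p=-\eta_p\,\partial_pf(x+w_{<p}),\qquad p=0,\dots,N. \tag{2}$$
*Singleshot* performs $K$ cycles, going from $x^k$ to $x^{k+1}$ with steps $\eta^k$. It evaluates each gradient in (2) as a sum over the $\ell_j$, which saves memory and does not change the iterates.

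### 3.3 *Singleshotinexact*

This variant replaces each gradient by an average over a non-empty set $S_k$ of subtensors. Only the last update of the cycle matters below. Let $y^k=(x^{k+1}_0,\dots,x^{k+1}_{N-1},x^k_N)$ be the point that precedes it, and let $y^k(s)$ be the point $y^k$ with its last block replaced by
$$x^k_N-\frac{s}{|S_k|}\sum_{j\in S_k}\partial_N\ell_j(y^k). \tag{3}$$
Then $x^{k+1}=y^k(\eta^k_N)$.

## 4 Theoretical result

The results are stated here and proved in full in the supplementary material below. The standing assumptions of [1] are the following.

**Assumption 1.** *Bounded subtensors.* $\|\mathcal X^n_j\|\le\rho$ for every $j$.

**Assumption 2.** *Bounded factors.* The iterates lie in $\mathbb D=\{x:\|x_p\|\le\alpha\text{ for all }p\}$.

We denote by $\Gamma$ and $f_{\min}$ the maximum and the minimum of $f$ on $\mathbb D$, and by $\Gamma_p$ the maximum of $\|\partial_pf\|$ on $\mathbb D$.

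### 4.1 Convergence result of *Singleshot*

Given $\delta_2>\delta_1>0$, we require only that
$$\frac{\delta_1}{\sqrt K}\le\eta^k_p\le\frac{\delta_2}{\sqrt K}. \tag{4}$$
The steps of [1] come from a line search over this interval, so they satisfy (4). The constant of [1, supplement, Theorem 2] is
$$\Delta=\frac{\delta_2}{\delta_1^2}\Big(2\Gamma+\tfrac12\alpha^{2N}\Gamma_0^2\delta_2^2+\sum_{p=1}^N\big(1+2\Gamma+\tfrac12\alpha^{2N}\Gamma_p^2\delta_2^2\big)\Big).$$
Equation (11) in the main text of [1] uses the larger constant without the factors $\frac12$.

**Theorem 1** (Ergodic rate). *There is a $K_0$, depending only on $f$, $\alpha$ and $\delta_2$, such that every run of* Singleshot *with $K\ge K_0$ cycles that satisfies Assumption 2 and (4) obeys*
$$\frac1K\sum_{k=0}^{K-1}\|\nabla f(x^k)\|_*^2\;\le\;\frac{2(N+1)f(x^0)}{\delta_1\sqrt K}\;\le\;\frac{\Delta}{\sqrt K}. \tag{5}$$

The main theorem of [1] bounds the same average by $(N+1)\Delta/\sqrt K$ for $K$ large enough, so it follows at once.

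**Remark 1.** *In [1, supplement, Property 17.3], uniform continuity gives a threshold on $K$ for each fixed tolerance $\epsilon$. The tolerance is then set to $\delta_2/(\delta_1^2\sqrt K)$, which itself depends on $K$. Theorem 1 shows that the published conclusion holds despite this circular choice.*

### 4.2 Convergence result for *Singleshotinexact*

Given $\lambda>0$ and $\gamma>1$, set $a=1/(4K^\gamma)$ and
$$\phi_k(s)=f(y^k)-f(x^k)+\lambda f\big(y^k(s)\big).$$
The step rule of [1] includes the following condition.

**Assumption 3.** *Last step of the cycle.* The step $\eta^k_N$ minimizes $(s-a)\phi_k(s)$ over $s\in[a,1/K^\gamma]$, and $\eta^k_N>a$.

**Theorem 2** (Inexact rate). *Let $e_k=f(x^k)-f_{\min}$, $M=\alpha^N(\rho+\alpha^{N+1})$, $t=\log(1+\lambda)$ and $k_0=1+\frac1t\log\frac1t$. Under Assumptions 1, 2 and 3, every iteration $k$ of* Singleshotinexact *with $k_0<k\le K$ satisfies*
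$$e_k\le\frac{e_1+I_nM^2/\lambda}{k-k_0}. \tag{6}$$

This contains [1, supplement, Theorem 1], which has $4I_n^2$ in place of $I_n$. Three further hypotheses made there are unnecessary: the non-vanishing gradient, the lower bound on $|S_k|$, and the condition $\eta^k_N\le\alpha^{-2N}$.

### 4.3 Discussions

The table lists what each route to the main theorem uses.

| Ingredient | Original proof [1] | Route of [2, 3] | This paper |
|---|---|---|---|
| Optimality of the line search | yes | no | no |
| Block Lipschitz constants and descent lemma | yes | yes | no |
| Decrease at each block update | yes | yes | no |
| Estimate comparing gradients at different points | yes | yes | no |
| Count of degrees in one identity | no | no | yes |
| Telescoping sums | $N+1$ | 1 | 1 |

The saving comes from the fact that $f$ is a polynomial. The route of [2, 3] covers all objectives with a Lipschitz gradient and gives explicit step thresholds. Our proof leaves $K_0$ uncomputed, as does the statement in [1].

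## 5 Conclusion

The convergence rate of *Singleshot* follows from one identity, a count of degrees and one telescoping sum. The proof uses only that the objective is a non-negative polynomial and that the iterates are bounded. The first inequality of (5) therefore also holds for the same cyclic scheme applied to other least-squares models with $N+1$ blocks, such as the Canonical Polyadic and tensor-train decompositions.

## References

[1] A. Traoré, M. Bérar and A. Rakotomamonjy. Singleshot: a scalable Tucker tensor decomposition. *Advances in Neural Information Processing Systems* 32, 2019, with supplementary material.

[2] A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM J. Optim.*, 23(4):2037–2060, 2013.

[3] X. Cai, C. Song, S. J. Wright and J. Diakonikolas. Cyclic block coordinate descent with variance reduction for composite nonconvex optimization. arXiv:2212.05088, 2022.

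[4] M. Hamed Firouzehtarash and R. Hosseini. Riemannian preconditioned coordinate descent for low multi-linear rank approximation. arXiv:2109.01632, 2021.

[5] G. Seraghiti. bAdag: an adaptive block coordinate gradient method for smooth nonconvex functions. arXiv:2606.11791, 2026.

[6] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.*, 46:157–178, 1993.

[7] M. Rosca, Y. Wu, B. Dherin and D. G. T. Barrett. Discretization drift in two-player games. arXiv:2105.13922, 2021.

[8] S. Zhu, J. Zeng, Z. Kou, Y. Tong and Y. Liu. Predicting block-coordinate performance via cross-curvature. arXiv:2609.33489, 2026.

[9] Y. Nesterov. *Introductory Lectures on Convex Optimization*, Section 1.2.3. Kluwer, 2004.

---

# Supplementary material: theoretical analysis

## S.1 Convergence of *Singleshot*

The following property says that a whole cycle satisfies the usual descent inequality of one gradient step. Every gradient in it is taken at the starting point $x$.

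**Property 1** (Descent over one cycle). *There is a constant $C>0$ such that, for all $x\in\mathbb D$ and $\eta\in[0,\delta_2]^{N+1}$,*
$$f(x^+)\le f(x)-\sum_{p=0}^N\eta_p(1-C\eta_p)\,\|\partial_pf(x)\|^2 .$$

*Proof.* Write
$$f(x+z)=f(x)+\langle\nabla f(x),z\rangle+r(z). \tag{7}$$
Here $r$ is a polynomial in $z$ with no term of degree less than $2$, and its coefficients are polynomials in $x$. Differentiating in $z$ gives $\partial_pf(x+z)=\partial_pf(x)+\partial_pr(z)$. With $u_p=\eta_p\,\partial_pf(x)$, the cycle (2) therefore reads
$$w_p=-u_p-\eta_p\,\partial_pr(w_{<p}). \tag{8}$$
Taking $z=w$ in (7) and substituting (8) in the linear term, we obtain
$$f(x^+)-f(x)+\sum_p\eta_p\|\partial_pf(x)\|^2\;=\;r(w)-\sum_p\big\langle u_p,\partial_pr(w_{<p})\big\rangle. \tag{9}$$

Now read (8) with $x$, $\eta$ and $u$ as independent variables. Since $\partial_pr$ has no constant term, induction on $p$ shows that $\partial_pr(w_{<p})$ and $w_p$ are polynomials in $(x,\eta,u)$ in which every monomial contains an entry of $u$. Hence the right side of (9) is a fixed polynomial in which **every monomial has degree at least $2$ in $u$**.

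In each monomial, bound the product of two entries of $u$ by $\|u\|^2$. The remaining factors are bounded by a constant, because the actual values of $x$, $\eta$ and $u$ range over bounded sets. There are finitely many monomials, so the right side of (9) is at most $C\|u\|^2=C\sum_p\eta_p^2\|\partial_pf(x)\|^2$. $\square$

The main theorem follows by summing this inequality over the cycles.

*Proof of Theorem 1.* Let $K\ge K_0=\lceil 4C^2\delta_2^2\rceil$. By (4) we have $\eta^k_p\le\delta_2$ and $C\eta^k_p\le\frac12$, so Property 1 gives
$$\frac{\delta_1}{2\sqrt K}\,\|\nabla f(x^k)\|^2\le f(x^k)-f(x^{k+1}).$$
Sum over $k=0,\dots,K-1$, and use $f(x^K)\ge0$ and (1). This gives the first inequality of (5). The second holds because
$$\Delta\ge\frac{\delta_2}{\delta_1^2}\,2(N+1)\Gamma\ge\frac{2(N+1)f(x^0)}{\delta_1}.\qquad\square$$

## S.2 Convergence of *Singleshotinexact*

This section is independent of the previous one. The sign of $\phi_k$ and the resulting contraction are ideas from [1]. The simplification is that the mean value theorem replaces the analysis of the gradient error.

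*Proof of Theorem 2.* At a point of $\mathbb D$, fix all the blocks but the last. Then $\ell_j=\frac12\|\mathcal X^n_j-T\mathbf A^{(N)}\|^2$ for a linear map $T$. Its operator norm is at most $\alpha^N$, since $\|\mathcal G\times_m\mathbf A\|\le\|\mathcal G\|\,\|\mathbf A\|$ and passing to a subtensor does not increase the norm. Thus, on $\mathbb D$,
$$\|\partial_N\ell_j\|=\big\|T^\top(\mathcal X^n_j-T\mathbf A^{(N)})\big\|\le M\qquad\text{and}\qquad\|\partial_Nf\|\le I_nM.$$

The set $\mathbb D$ is a product of balls, so it contains $y^k$ and the segment from $y^k$ to $x^{k+1}$. Only the last block varies along this segment, and by (3) its length is at most $\eta^k_NM\le M/K$. The mean value theorem gives
$$f(x^{k+1})\le f(y^k)+\varepsilon,\qquad \varepsilon=I_nM^2/K.$$
The function minimized in Assumption 3 vanishes at $s=a$, and $\eta^k_N>a$. Hence $\phi_k(\eta^k_N)\le0$, that is, $f(y^k)+\lambda f(x^{k+1})\le f(x^k)$. Adding the two inequalities yields
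$$(1+\lambda)f(x^{k+1})\le f(x^k)+\varepsilon. \tag{10}$$
Since $f_{\min}\ge0$, we also have $(1+\lambda)e_{k+1}\le e_k+\varepsilon$. By induction, for $1\le k\le K$,
$$e_k\le\frac{e_1}{(1+\lambda)^{k-1}}+\frac{I_nM^2}{\lambda K}.$$
Finally, $(1+\lambda)^{k-1}=\exp\big(t(k-k_0)\big)/t\ge k-k_0$. Moreover $k_0>0$ because $\log t<t$, so $K\ge k-k_0$. These two bounds give (6). $\square$

**Remark 2.** *Iterating (10) gives $f_{\min}\le\Gamma(1+\lambda)^{-K}+I_nM^2/(\lambda K)$. For fixed $f$, $\alpha$ and $\lambda$, the hypotheses of Theorem 2, and hence those of [1], can therefore hold for arbitrarily large $K$ only if $\mathcal X$ has an exact decomposition in $\mathbb D$. Theorem 1 has no such restriction.*
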